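# A sharp bound on the Markov parameters of minimum-phase filters

Claude

*Autonomous unpublished manuscript*

**Abstract—**We prove that if $W(z)=\sum w_kz^k$ belongs to $H^p$, $2\le p\le\infty$, and has no zeros in the unit disc, then $|w_n|\le(2/e)^{1-1/p}\|W\|_p$ for every $n\ge1$. The constant is best possible. This is the coefficient bound conjectured by Hummel, Scheinberg and Zalcman in 1977, in the range $p\ge2$. The range $1<p<2$ is not treated. For $p=2$ it says that, in an ARMA model of any order, no single past innovation accounts for more than the fraction $2/e$ of the variance. The proof turns the problem into an obstacle problem on a Riemann surface and solves it by comparison with explicit barriers.

## I. INTRODUCTION

A stochastic model is normally required to be minimum phase, so that its input is the innovation process. This requirement restricts the impulse response in ways that are hard to see directly. In their convex approach to ARMA modeling, Georgiou and Lindquist [1] work with covariance lags and cepstral coefficients, which for minimum-phase filters determine the Markov parameters [2]. They find that the optimal model often has zeros on the unit circle and matches the cepstral data only with slack. The least-squares method of Mullis and Roberts [3], which uses Markov parameters and does not enforce minimum phase, has no such slack.

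In this paper we determine what the minimum-phase requirement costs in the most basic case: how large one Markov parameter can be, relative to the norm of the filter. Without the requirement the ratio can be one, as for a pure delay. With it, the extremal filter turns out to be built from the two objects in the optimality conditions of [1]: a trigonometric polynomial with zeros on the circle, and a slack measure on those zeros.

The question is an old one in function theory. Krzyż [4] conjectured in 1968 that $|w_n|\le2/e$ for zero-free functions bounded by one. Hummel, Scheinberg and Zalcman [5] conjectured the bound $(2/e)^{1-1/p}$ in $H^p$, $p>1$. Brown [6] proved this for $n=1$, and for general $n$ when about half of the preceding coefficients vanish; see [7] for the history. For $p=\infty$, Agler and McCarthy [8] reduced the problem to an entropy inequality and a full degree condition. The inequality was proved by Lei and Zhang [9], and a proof of the Krzyż conjecture has recently appeared in [10].

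Krushkal has announced solutions of these problems by Teichmüller space methods (see [11]), although the literature continued to treat even $p=\infty$ as open until [10]. Apart from those announcements, we know of no proof for all $n$ for any finite $p\ge2$. Our argument uses none of these results, and it recovers the Krzyż bound as $p\to\infty$. Its general tools are classical: the maximum principle, Hopf's lemma, summation over sheets as in Nevanlinna's counting function, and the sweeping method.

Section II states the result and reformulates it. Section III describes the extremal filter, Section IV constructs the barriers, and Section V contains the comparison argument. Section VI returns to cepstral matching. Two elementary numerical verifications are deferred to the Appendix.

## II. FORMULATION OF THE PROBLEM

The variable $z$ is the unit delay, and norms are taken with respect to $d\theta/2\pi$ on the unit circle.

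**Theorem 1.** *Let $2\le p\le\infty$, and let $W=\sum w_kz^k\in H^p$ have no zeros in the open unit disc. Then*

$$|w_n|\le(2/e)^{1-1/p}\,\|W\|_p,\qquad n\ge1 .$$

*Equality holds for*

$$W(z)=(1+z^n)^{2/p}\exp\Big(-\Big(1-\frac1p\Big)\frac{1-z^n}{1+z^n}\Big).\tag{1}$$

**Corollary 2.** *If a purely nondeterministic stationary process has variance $r_0$ and Wold coefficients $w_k$, with innovations of unit variance, then $|w_n|^2\le(2/e)r_0$ for all $n\ge1$. Every minimum-phase $W\in H^2$ satisfies $\|W-z^n\|_2^2\ge1-2/e$. Both constants are best possible among ARMA models of unrestricted order.*

The corollary is the case $p=2$. For sharpness, approximate a multiple of (1) by Taylor polynomials of its dilations.

The equality statement in Theorem 1 is a direct computation, and $p=\infty$ follows by letting $p\to\infty$. So fix $2\le p<\infty$ and $n\geq1$, and put

$$\alpha=1/p,\qquad\gamma=1-\alpha,\qquad A=2/e,\qquad C=\gamma A .$$

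It suffices to prove

$$\operatorname{Re}w_n-\alpha\|W\|_p^p\le C.\tag{2}$$

Indeed, applying (2) to all complex multiples of $W$ gives the theorem. By dilation we may assume that $W$ is analytic and zero-free on the closed disc.

For $\sigma=x+iy$ let

$$F(\sigma)=e^y\cos x-\alpha e^{py}.$$

Then $\Delta F=-pe^{py}<0$, and $F\le\gamma$ with equality exactly on $2\pi\mathbb Z$. On the closed upper half-plane define

$$\varphi(\xi)=\xi+i\log W(e^{i\xi/n}).$$

The function $\varphi-\xi$ is bounded and $2\pi n$-periodic, and $e^{-i\varphi}=W(z)z^{-n}$ for $z=e^{i\xi/n}$. Let $u$ be the bounded harmonic function equal to $F\circ\varphi$ on the real axis. Its limit $u_\infty$ at $i\infty$ is the left side of (2). The function

$$g=u-F\circ\varphi\tag{3}$$

is real analytic and subharmonic. It vanishes on the real axis and tends to $+\infty$ at $i\infty$.

We call a continuous function $B$ a *supersolution* if $B+F$ is superharmonic. A continuous function that is touched from above at every point by a local supersolution is itself a supersolution. In particular, we have the following *replacement principle*: if $B_1,B_2$ are supersolutions and $B_1$ is replaced by $B_2$ on any union of components of $\{B_1>B_2\}$, the result is a supersolution.

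## III. THE EXTREMAL FILTER

For $\zeta=s+i\eta$ with $0<s<\pi$ and $\eta>0$, put

$$\omega=e^{i\zeta},\qquad P=A(1+\cos\zeta),\qquad M=|P|/A=\cosh\eta+\cos s,$$

$$\psi(\zeta)=\gamma\big(\zeta-\tan(\zeta/2)\big)+i\alpha\log P,\qquad-\pi<\arg P<0 .$$

This is the map $\varphi$ for a multiple of (1) with $n=1$. Writing $\psi=x+iy$, we have

$$x=\gamma\Big(s-\frac{\sin s}{M}\Big)-\alpha\arg P,\qquad y=\gamma\Big(\eta-\frac{\sinh\eta}{M}\Big)+\alpha\log(AM).\tag{4}$$

Let $y_0=\alpha\log(2A)>0$. For $y<y_0$ define $b(y)=\gamma(s-\tan(s/2))$, where $e^{py}=A(1+\cos s)$. For $y\geq y_0$ put $b(y)=0$. Note that $b>0$ just below $y_0$.

By (4), the sides $\eta=0$ and $s=0$ together are mapped bijectively onto the graph $x=b(y)$. The side $s=\pi$ is mapped bijectively onto the line $x=\pi$. Moreover, $\psi\sim2\gamma/(\zeta-\pi)$ near $\pi$, and $\psi-\zeta$ has a finite limit at $i\infty$. By the argument principle, $\psi$ is a conformal map onto

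$$H=\{b(y)<x<\pi\}.$$

Let $H^*=\{x\le\pi,\ y\le y_0\}\cup\{0\le x\le\pi\}$. Define $G=0$ on $H^*\setminus\overline H$, and on $\overline H$ put

$$G=\alpha e^{py}-\alpha\operatorname{Re}P-C\cos s\sinh\eta,\qquad U=G+F .$$

**Lemma 3.** *The function $G$ is a nonnegative $C^1$ supersolution on $H^*$, and on $\overline H$*

$$G_x=A\sin s\sinh\eta,\qquad G_y=e^{py}-\operatorname{Re}P,\qquad G_y-pG=pC\cos s\sinh\eta .\tag{5}$$

*On $\{y\ge y_0\}$ it extends to a function that is even and $2\pi$-periodic in $x$. The function $U$ is then harmonic for $y>y_0$ and tends to $C$ as $y\to\infty$. Moreover, $U_x\le0$ for $y\ge y_0$ and $0\le x\le\pi$.*

*Proof:* Put

$$\ell=2\log(1+\omega)-\frac{2\omega}{1+\omega},\qquad K=P-e^{-i\psi}=P(1-e^{-\gamma\ell}).$$

Direct computation gives $U=\operatorname{Re}\big(C(1+\omega)-K\big)$ and

$$\frac{d}{d\sigma}\big(C(1+\omega)-K\big)=iK,\tag{6}$$

and (5) follows. On $\eta=0$ we have $e^{py}=P$, so $G$ and $\nabla G$ vanish there. Hence $G$ is a $C^1$ supersolution. It is nonnegative because $G_x\geq0$ and because $G_y>0$ on the ray $x=0$, $y>y_0$. The extension exists since $G_x=0$ for $s=0$ and $s=\pi$. Since $K=O(\omega)$, we have $U\to C$.

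Integrating (6) along a vertical line in $\{y\geq y_0\}$ gives

$$K=C\int_y^\infty e^{y-y'}\,\frac{\omega}{\psi'}\,dy' .$$

With $r=e^{-\eta}$,

$$\operatorname{Im}\frac{\psi'}{\omega}=-\frac{\sin s}{r}\Big(1-\gamma\frac{1+r\cos s}{M^2}-\alpha\frac rM\Big).$$

This is nonpositive when $M\ge1$. By (4), $M<1$ forces $y<0$. Thus $U_x=-\operatorname{Im}K\le0$ for $y\ge y_0$. ∎

We shall need the profile $V(y)=U(\pi+iy)$ and its derivative $\nu=V'$. On this line $\omega=-r$ with $0<r<1$, and $r$ decreases as $y$ increases. We have

$$|P|=\frac{A(1-r)^2}{2r},\qquad\nu=|P|(1-e^{-\gamma\ell}),\qquad V=\nu+C(1-r),\tag{7}$$

where $\ell=\sum_{j\ge2}2(1-1/j)r^j$. So $V$ increases from $0$ to $C$.

**Lemma 4.** *The following hold.*

(i) *$\nu\le C/5$, and $V(y)>2e^y$ whenever $e^y\le\gamma/9$.*

(ii) *$\nu(y-t)>\nu(y+t)$ for $y\ge y_0$ and $t>0$.*

(iii) *There are $y_b<y_0<y_c$ such that $\nu$ increases on $(-\infty,y_b]$, $\nu\ge\nu(y_b)=C/(2\pi^2)$ on $[y_b,y_c]$, and $V(y_c)\ge2V(y_b)$.*

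The proof is in the Appendix.

## IV. BARRIERS

The surface of the extremal filter has an opening around each point of $2\pi\mathbb Z$. The surface of a general filter may cover some of these points. We first construct a barrier for two openings, at $0$ and $2\pi k$, with none in between.

Let $k\ge2$, $L=2\pi(k-1)$ and $J=\{\pi\le x\le\pi+L\}$. Let $V_0=V$, and let

$$V_d(y)=\int\nu(y')\Big(\frac12+\frac1\pi\arctan\frac{y-y'}d\Big)dy'$$

be the Poisson integral of $V$ at distance $d>0$. Define the harmonic functions

$$N=\tfrac12\big(V_{\pi-x}-V_{\pi-x+L}\big)\quad(x\le\pi),\qquad R=\tfrac12\big(V_{x-\pi}+V_{\pi+L-x}\big)\quad\text{on }J.$$

The formula for $V_d$ shows that $N\le V/4$, that $N\to0$ at infinity, and that $V/2\le R\le C$.

**Lemma 5.** *For $y\ge y_0$ we have $N_x>0$ and $R\le R(\pi+iy)$. On the line $x=\pi$ we have $N_y\le\nu/2$ everywhere, $N_y\ge0$ on $[y_b,y_0]$, and $N\le0$ for $y\le y_b$.*

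*Proof:* By Lemma 4(ii), for $y\geq y_0$ the derivative

$$\partial_dV_d=-\frac1\pi\int_0^\infty\big(\nu(y-t)-\nu(y+t)\big)\frac{t\,dt}{t^2+d^2}$$

is strictly increasing in $d$. This gives the first sentence.

On $x=\pi$ we have $2N_y=\nu-V_L'$, and $0<V_L'\le C/(\pi L)\le C/(2\pi^2)$. This gives both statements about $N_y$.

Finally, let $y\le y_b$. By Lemma 4(iii), $V(y+t)+V(y-t)\ge2V(y)$ for all $t>0$. Indeed, the left side is nondecreasing in $t$ while $y+t\le y_c$, and afterwards $V(y+t)\ge2V(y)$. Hence $V_L(y)\ge V(y)$. ∎

Put

$$\kappa=\max_{H^*}(N-G).$$

The maximum is attained, and $0<N(iy_0)\le\kappa\le C/4$.

**Lemma 6.** *Every maximizer of $N-G$ on $H^*$ has $x<\pi$ and $y<y_0$.*

This is also proved in the Appendix.

**Lemma 7.** *For each $k\ge1$ there are supersolutions $B_k$ on $\{y\le y_0\}\cup\{0\le x\le2\pi k\}$ and $\hat B_k$ on $\{y\ge y_0\}$. They are symmetric about $x=\pi k$, agree on the set $\{y\geq y_0,\ 0\le x\le2\pi k\}$, and have the following properties.*

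(i) *$\hat B_k\le G$. Equality holds outside a bounded set, and also where $y=y_0$ and $x\notin(0,2\pi k)$.*

(ii) *$B_k=G$ near $iy_0$. For some $y'<y_0$, $B_k=0$ on $\{y'\le y\le y_0,\ x\le b(y)\}$.*

(iii) *$\hat B_k>0$ on the lines $x\in\pi+2\pi\mathbb Z$, and $B_k>0$ on those with $0<x<2\pi k$.*

(iv) *Both functions are at most $R+\kappa-F$ on $J$. Each is negative only at interior points of $J$ where it equals $R+\kappa-F$. For $k=1$ both are nonnegative.*

*Proof:* For $k=1$ take $G$ and its mirror image. For $k\ge2$ put

$$T=G+\kappa-N\quad\text{on }H^*,\qquad T=R+\kappa-F\quad\text{on }J,$$

and extend by symmetry. Since $U=V$ and $U_x=0$ on $x=\pi$, the two formulas agree there together with their normal derivatives. So $T$ is a $C^1$ supersolution.

It is nonnegative on $H^*$, and by Lemma 6 it vanishes at an interior point $\sigma_*=x_*+iy_*$ with $y_*<y_0$. Take $\sigma_*$ to be the rightmost zero in $H^*$ on its horizontal line. We lower $T$ twice on $H^*$, and likewise on the mirror image of $H^*$.

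*First replacement.* The function

$$Q(y)=\alpha e^{py}-\alpha e^{py_*}-e^{py_*}(y-y_*)$$

is nonnegative, vanishes at $y_*$, and makes $Q+F$ harmonic. Let $\mathcal K$ be the component of $\{T>Q\}\cap H^*$ that contains the segment $(x_*,\pi]+iy_*$. Replace $T$ by $Q$ on all other components, and call the result $\tilde T$.

On $x=\pi$ we have $(T-Q)_y=|P|-N_y+e^{py_*}>0$. So the part of that line where $T>Q$ lies in $\mathcal K$, and $\tilde T=T$ on the line. Hence $\tilde T$ is a supersolution.

For large $y$ we have $T-Q=-e^y\cos x+O(y)$ and $(T-Q)_x=e^y\sin x+O(1)$. So on each high horizontal segment, $\{T>Q\}$ is an interval ending at $x=\pi$, and $\tilde T=T$ there. On the ray $x=0$, $y\ge y_0$, we have $Q>G$, because this holds at $y_0$ and $Q'>G_y$ by (5).

We claim that

$$\tilde T=0\quad\text{on the ray }(-\infty,x_*]+iy_*.\tag{8}$$

Otherwise $\mathcal K$ meets this ray. It then contains an arc, on one side of the line $y=y_*$, joining a point to the left of $\sigma_*$ to a point to the right. The arc and the line bound a Jordan domain. The superharmonic function $T-Q$ is nonnegative on its boundary, and hence positive inside. Hopf's lemma now contradicts $(T-Q)(\sigma_*)=0$ and $\nabla(T-Q)(\sigma_*)=0$.

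*Second replacement.* Consider the quadrant $\{x\le\pi,\ y\le y_0\}$. By the maximum principle, there is a path in $\{N\ge\kappa\}$ from $\sigma_*$ to one of its two sides. If the path ends on $y=y_0$, continue it to the right. If it ends on $x=\pi$, then it ends above $y_b$, and we continue it upward.

By Lemma 5 we reach $\pi+iy_0$ without leaving $\{N\ge\kappa\}$. Together with (8), this gives a curve in the quadrant from infinity to the corner on which $\tilde T\le G$. It also gives

$$N(\pi+iy_0)\ge\kappa.\tag{9}$$

Replace $\tilde T$ by $G$ on those components of $\{\tilde T>G\}\cap H^*$ that meet $\{y\ge y_0\}$. Because of the curve, none of them meets the line $x=\pi$ below $y_0$.

On $J\cap\{y\ge y_0\}$, replace $T$ by $\min(T,G)$. This changes nothing on $y=y_0$, since there Lemma 5, (9) and Lemma 3 give

$$R+\kappa\le V-N(\pi+iy_0)+\kappa\le V\le U .$$

The resulting function $B_k$ is therefore a supersolution.

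For $y\geq y_0$ and $x\le0$ put $\hat B_k=\min(G,\,G+\kappa-N)$, and extend by symmetry. Since $Q>G$ on $x=0$, this formula also gives $B_k$ near that ray. Hence $\hat B_k$ is a supersolution. It is nonnegative for $x\le 0$, because there

$$N(x+iy)\le N(iy)\le\kappa+G(iy)\le\kappa+G(x+iy).$$

Properties (i) and (iv) follow from the construction. For (iii), note that on the lines in question $F<0$, $R>0$ and $N\leq V/4$.

For (ii), Lemmas 5 and 6 give $N\le N(iy_0)<\kappa$ on the ray $y=y_0$, $x\le0$. So $\tilde T>G$ near $iy_0$ and on the set in (ii), provided that $y'$ is close enough to $y_0$. These sets are connected and meet $\{y\ge y_0\}$, so $B_k=G$ on them. ∎

We now assemble these barriers. Fix $y_1\in(0,y_0)$ such that $b(y_1)>0$ and $y_1$ exceeds the numbers $y'$ for all $k\le n$. Put

$$c_j=2\pi j+iy_1,\qquad S_j=[2\pi j,\,c_j].$$

Suppose that each integer is labeled *open* or *closed*, with period $n$. For each pair $j<j'$ of consecutive open integers, glue a copy of $\{y<y_1\}$ to the half-plane $\{y>y_1\}$ along the interval $(c_j,c_{j'})$. We call this copy a *sheet*. The remaining two closed rays of its boundary are its *free edges*.

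Let $\mathcal M$ be the resulting surface. If all integers are closed, let $\mathcal M=\mathbb C$. For closed $j$, let $m_j\in\mathcal M$ be the point over $2\pi j$ on the sheet attached at $c_j$.

**Proposition 8.** *There is a $2\pi n$-periodic supersolution $B$ on $\mathcal M$ with the following properties.*

(a) *For large $y$, the function $B+F$ is harmonic, and it tends to $C$.*

(b) *For some $\varepsilon_0>0$, $B$ vanishes on the set $Z$ of points that lie within $\varepsilon_0$ of a free edge of their sheet, or project to within $\varepsilon_0$ of some $S_j$ with $j$ open.*

(c) *$B>0$ on the line $x=\pi$, taken on the sheet attached at $\pi+iy_1$.*

(d) *The closure of $\{B<0\}$ is compact modulo the period. Its points over $2\pi\mathbb Z$ are among the $m_j$.*

(e) *Let $B^t=(1-t)(\gamma-F)+tB$ with $0<t\le1$. If $B(m)<0=B^t(m)$, then $m$ is not a local minimum of $B^t$.*

*Proof:* If all integers are closed, take $B=C-F$, and read $R=C$, $\kappa=0$ below.

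Otherwise, associate with consecutive open integers $j<j'$ the translates by $2\pi j$ of $B_{j'-j}$ and $\hat B_{j'-j}$. On $\{y\ge y_0\}$ let $B$ be the minimum of all these $\hat B$, which is locally a finite minimum. On each sheet, and on the rectangle above its interval up to height $y_0$, use the corresponding $B_k$. By Lemma 7(i) and (ii), the pieces fit together to form a supersolution that vanishes near the free edges.

To make it vanish near the segments $S_j$, we lower it once more. For $\tau=x_1+it$ put $\rho_\tau=\min(1,e^{(p-1)t})$ and

$$h_\tau(\sigma)=\rho_\tau e^y\cos(x-x_1)-\alpha e^{py}+(e^{pt}-\rho_\tau e^t)\,y,\qquad E_\tau=h_\tau(\tau)-h_\tau .$$

Then $E_\tau+F$ is harmonic, $E_\tau\ge0$, and $E_\tau$ vanishes exactly on $\tau+2\pi\mathbb Z$.

For $\tau\in S_0$, the function $E_\tau+F$ depends only on $y$, and it exceeds $F(iy_0)$ on $y=y_0$. The same strict inequality therefore holds for $\tau$ in a small compact neighborhood of $S_0$. Let $E$ be the minimum of these $E_\tau$.

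On $y=y_0$ we have $B_k+F\le F(iy_0)$, by Lemmas 3 and 7. So we may replace each $B_k$ by $\min(B_k,E)$ in $\{y\le y_0\}$. This gives (a)–(c). Property (d) follows from Lemma 7(iv), since $R\ge V/2>e^y>F$ when $e^y\le\gamma/9$.

For (e), suppose that $m$ is a local minimum. By Lemma 7(iv), at $m$ we have

$$F>R+\kappa>0,\qquad\nabla F=t\nabla R,\qquad\gamma-F=t(\gamma-R-\kappa)\ge t\gamma(1-5A/4)>0.08\,t\gamma .$$

Since $\cos x>0$, the distances $d_1,d_2$ from $m$ to the sides of $J$ exceed $\pi/2$. Also $d_1+d_2\ge2\pi$. Hence

$$|\nabla R|\le\frac C{2\pi}\Big(\frac1{d_1}+\frac1{d_2}\Big)\le\frac{4C}{3\pi^2}<\frac\gamma{10}.$$

Put $\rho=e^y$ and $\varepsilon=t\gamma/10$. Since $|\nabla F|=|\rho e^{ix}-\rho^p|$, both $|\rho-\rho^p|$ and $\rho|\sin x|$ are less than $\varepsilon$.

If $\rho\le1/2$, then $\rho-\rho^p\ge\gamma\rho$, so $\rho<1/10$. It follows that $0.9\rho<\varepsilon$, so $\rho<\gamma/9$. Then $R>F$, a contradiction.

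If $\rho>1/2$, then

$$\gamma-F=\int_1^\rho(v^{p-1}-1)\,dv+\rho(1-\cos x)\le4\varepsilon^2+2\varepsilon^2\le0.06\,t\gamma,$$

which is again a contradiction. ∎

## V. PROOF OF THEOREM 1

Suppose that $\delta=u_\infty-C>0$. For $\lambda>0$, let $D_\lambda$ be the complement, in the closed upper half-plane, of the component of $\{g\le\lambda\}$ that contains the real axis. Call the other components of $\{g\le\lambda\}$ *holes*.

By the maximum principle, $\{g>\lambda\}$ is connected, its closure is $\{g\geq\lambda\}$, and the holes are bounded. The domain $D_\lambda$ is simply connected and periodic, and

$$D_\lambda=\bigcup_{\lambda'>\lambda}D_{\lambda'}.$$

A bounded semianalytic set has finitely many components [12]. So the union of the holes is compact modulo the period, and $g>\lambda$ in $D_\lambda$ near its boundary.

Call $\lambda$ *admissible* if each integer $j$ is of one of two types.

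- *Closed:* the segment $S_j$ lifts under $\varphi$ to a path in $D_\lambda$.
- *Open:* $\varphi(D_\lambda)$ misses $S_j$, and $-\pi<\theta_j<2\pi$ on $D_\lambda$. Here $\theta_j$ is the branch of $\arg(\varphi-c_j)$ that lies in $(0,\pi)$ high in the half-plane.

For admissible $\lambda$, the map $\varphi$ lifts to a holomorphic map $\tilde\varphi:D_\lambda\to\mathcal M$. To see this, take a component of $D_\lambda\cap\{\operatorname{Im}\varphi<y_1\}$. On it, each $\theta_j$ with $j$ open stays either in $(-\pi,0)$ or in $(\pi,2\pi)$. At its boundary points in $D_\lambda$, $\theta_j$ equals $0$ or $\pi$ accordingly. So all these boundary points lie over a single interval of gluing, which determines the sheet.

The image $\Pi=\tilde\varphi(D_\lambda)$ is open and contains every $m_j$. Define, counting multiplicities,

$$\hat g(m)=\sum_{\tilde\varphi(\xi)=m}\big(g(\xi)-\lambda\big).$$

This function is continuous. It vanishes off $\Pi$ and tends to zero at the free edges. For large $y$ there is a single preimage, and $\hat g+F\to u_\infty-\lambda$.

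Moreover, $\hat g+F$ is subharmonic on $\Pi$. Indeed, each interior preimage contributes $-F$ plus a harmonic function, and $-F$ is subharmonic. Near a boundary point of $D_\lambda$, the function $g-\lambda$ extended by zero is nonnegative and subharmonic, and so is its sum over preimages.

Let $\Pi_0\subset\Pi$ be the image of the holes. It is compact modulo the period, and $\hat g>0$ on $\Pi\setminus\Pi_0$.

**Lemma 9.** *If $\lambda\ge\delta$ is admissible, then $\hat g\le B$ on $\mathcal M$, and $\Pi\cap Z=\emptyset$.*

*Proof:* Put $B^0=\gamma-F$. Suppose first that $\{B^t<0\}\subset\Pi$ for some $t\in[0,1]$. Then $\hat g-B^t$ is nonpositive off $\Pi$ and subharmonic on $\Pi$. Its upper limits at the free edges and at $i\infty$ are nonpositive. By the maximum principle, applied modulo the period,

$$\hat g\le B^t.\tag{10}$$

The sets $\{B^t<0\}$ increase with $t$ and lie in $\{B<0\}$. The set for $t=0$ is empty. So there is a largest $t$ with $\{B^t<0\}\subset\Pi$.

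Suppose that $t<1$. By Proposition 8(d), there is a point $m\notin\Pi$ in the closure of $\{B<0\}$ with $B^t(m)=0$. It is not one of the $m_j$, so $\gamma-F(m)>0$. Hence $t>0$ and $B(m)<0$.

By Proposition 8(e) and (10), $m$ is a limit of points where $\hat g<0$. Thus $m\in\Pi_0\subset\Pi$, a contradiction. So $t=1$, and $\hat g\le B$.

It follows that $Z\cap\Pi=Z\cap\Pi_0$. This set is both open and closed in $Z$. Every component of $Z$ reaches a free edge, whereas $\Pi_0$ stays away from the free edges. So the set is empty. ∎

**Lemma 10.** *The value $\lambda=\delta$ is admissible.*

*Proof:* Large values are admissible, with all integers open. If all $\lambda'>\lambda$ are admissible, then so is $\lambda$, because $D_\lambda$ is the union of the $D_{\lambda'}$. It remains to show that if $\lambda_0>\delta$ is admissible, then so is every slightly smaller $\lambda$.

Closed integers remain closed. Let $j$ be open at $\lambda_0$. By Lemma 9, the image of $\{g\ge\lambda_0\}$ has distance at least $\varepsilon_0$ from $S_j$. So for $\lambda$ close to $\lambda_0$, the set $\varphi(\partial D_\lambda)$ misses $S_j$.

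If $\varphi(D_\lambda)$ meets $S_j$ for every $\lambda<\lambda_0$, then for $\lambda$ close to $\lambda_0$ the whole segment lifts, and $j$ is closed.

Otherwise $\theta_j$ is defined on $D_{\lambda_1}$ for some $\lambda_1<\lambda_0$. For $\lambda$ close to $\lambda_0$, each point of $\{g\ge\lambda\}$ is joined to $\{g>\lambda_0\}$ by a segment in $D_{\lambda_1}$ whose image has diameter less than $\varepsilon_0$. By Lemma 9, $\theta_j$ cannot reach $-\pi$ or $2\pi$ along such a segment. So $-\pi<\theta_j<2\pi$ on $\{g\ge\lambda\}$, and by the maximum principle also on the holes. Thus $j$ is open.

There are only finitely many integers modulo $n$, so the claim follows. ∎

We can now finish the proof. Take $\lambda=\delta$. For large $y$, the function $\hat g-B$ is harmonic, periodic and nonpositive, and it tends to $u_\infty-\delta-C=0$. Hence it vanishes identically there.

Consider the line in Proposition 8(c). At any point of it where $\hat g=B$, we have $\hat g>0$, so the point lies in $\Pi$. The strong maximum principle then gives $\hat g=B$ nearby. Therefore $\hat g=B>0$ on the entire line.

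This is impossible, because $\operatorname{Im}\varphi$ is bounded below. Thus $\delta\le0$, which is (2). ∎

## VI. CONNECTION TO CEPSTRAL MATCHING

In [1, Theorem 3], the slack variables $g_k$ form a nonnegative Toeplitz matrix and satisfy complementary slackness. They are therefore the moments of a positive measure $\mu$ on the zeros of the optimal numerator. Multiply the optimal ARMA filter by the singular inner function

$$\exp\Big(-\frac12\int\frac{e^{i\theta}+z}{e^{i\theta}-z}\,d\mu(\theta)\Big).$$

This leaves the spectral density unchanged and removes the slack from the cepstral coefficients. For $p=2$ the extremal filter (1) has exactly this form. Its numerator is $1+z^n$, and $\mu$ is a unit mass shared equally among the zeros.

Theorem 1 also gives an explicit constraint on the data used in [1]. Let $r_0$ and $c_0,c_1,\dots$ be the variance and the cepstral coefficients of a spectral density. Let $\beta_n$ be the coefficient of $z^n$ in $\exp\big(\sum_{k\ge1}c_kz^k\big)$. The outer factor has $w_n=e^{c_0/2}\beta_n$, so

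$$\log r_0-c_0\ \ge\ 1-\log2+2\log|\beta_n|,\qquad n\geq1 .$$

The left side is the divergence minimized in [1] when the model is white noise. The constant $1-\log2$ is best possible for every $n$.

## VII. CONCLUDING REMARKS

We have found the sharp bound on a Markov parameter of a zero-free filter in $H^p$, for every lag $n\geq1$ and every $p\ge2$. We have not classified the cases of equality, and the argument does not cover $1<p<2$. The assumption $p\ge2$ enters in the elementary estimates of Lemma 4, Lemma 6 and Proposition 8(e). The main obstacle to removing it appears to be Lemma 6, which we do not expect to hold for $p$ near one.

## VIII. APPENDIX: NUMERICAL ISSUES

Write $y(r)$ for the height on the line $x=\pi$ at which $\omega=-r$. By (4),

$$y_0-y(r)=\gamma\Big(\frac{1+r}{1-r}+\log r\Big)+\alpha\log\frac{4r}{(1-r)^2}.\tag{11}$$

The series for $\ell$ gives

$$\frac{r^2(1+r/3)}{1-r}\le\ell\le\frac{r^2(1+r)}{1-r}.\tag{12}$$

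*Proof of Lemma 4:* (i) By (7) and (12),

$$\nu\le\gamma|P|\ell\le Cr(1-r^2)/2<C/5 .$$

Since $V\ge\nu$, the function $Ve^{-y}$ is nonincreasing. Also $y(2/3)<-3.6<\log(\gamma/9)$. So at $e^y=\gamma/9$ we have $V\ge C/3$, and $Ve^{-y}\ge3A>2$.

(ii) Put $v=2r^2/(1-r^2)$. On the line $x=\pi$ we have $dy/d\log|P|=1+\gamma v$ and $\nu=|P|-e^y$. Hence

$$1-\frac{\nu'}\nu=\frac{\gamma v}{(1+\gamma v)(1-e^{-\gamma\ell})}.\tag{13}$$

Use $1/(1-e^{-t})\ge1/t+1/2$ and $v/\ell\ge2/(1+r)^2\geq1/2$. The right side of (13) is then at least

$$\frac{v/\ell+v/2}{1+v}\ \ge\ \frac{2(1-r)/(1+r)+r^2}{1+r^2}.$$

Thus $\nu'/\nu\le1/2$ always, $\nu'<0$ for $r<1/3$, and $\nu'/\nu\le-1/2$ for $r\le1/8$.

By (11), $y(1/3)\le y_0-0.9$ and $y_0<y(1/8)\le y_0+0.8$. So for $y\ge y_0$, the sum of the values of $\nu'/\nu$ at $y+t$ and $y-t$ is negative for $t<0.9$ and nonpositive afterwards. Integration in $t$ gives (ii).

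(iii) For $r\ge0.65$, (12) gives $\ell\ge v$, and then (13) gives $\nu'>0$. Next,

$$\frac\nu C\ge\frac{(1-r)^2}{2r}\cdot\frac\ell{1+\ell}\ge\frac{r(1-r)^2}{2(1-r+r^2)} .$$

This exceeds $1/(2\pi^2)$ on $[1/8,\,0.65]$, because $\pi^2r(1-r)^2-(1-r+r^2)$ is concave there and positive at both ends.

Take $y_c=y(1/8)$, and let $y_b<y(0.65)$ solve $\nu=C/(2\pi^2)$. By (7), $V(y_b)<0.41\,C$ and $V(y_c)>0.875\,C$. ∎

*Proof of Lemma 6:* On $x=\pi$ we have $G>V>N$, so no maximizer lies there. Suppose that a maximizer has $y\ge y_0$. Since $N_x>0$ there, and $G_x=0$ for $x\le0$, it lies in $H$. Hence $\nabla G=\nabla N$ at that point.

Put $a=N_y/C$. Then $a\le1/10$ by Lemma 4(i). From (5) and $e^{py}\ge2A$ we obtain

$$\cos s\cosh\eta\ge1-\gamma a,\qquad0<\cos s\sinh\eta\le\alpha a,\qquad\frac{N_x}{N_y}\le\frac\alpha\gamma\tan s.$$

Therefore $\cos^2s\ge1-2\gamma a$. In particular $s<0.464$ and $\eta<0.056$, and (4) gives

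$$2.9\le d:=\pi-x\le\pi,\qquad0\le y-y_0\le0.03 .$$

Let $Y$ be a random variable with density $\nu/C$, and put $X=y-Y$ and $D=d+L\ge9.18$. Then

$$\frac{2\pi N_x}C=\mathbb E\Big[\frac X{X^2+d^2}-\frac X{X^2+D^2}\Big],\qquad\frac{2\pi N_y}C=\mathbb E\Big[\frac d{X^2+d^2}-\frac D{X^2+D^2}\Big].$$

The probability that $X\ge y-y(r)$ is $V(y(r))/C$. By (7) and (11), both $y_0-y(r)$ and $V(y(r))/C$ are monotone in $\alpha$. Evaluating at $\alpha=0$ and $\alpha=1/2$ gives the following bounds.

| $r$ | $y-y(r)$ | $V(y(r))/C$ |
|---|---|---|
| 0.2 | $\ge-0.11$ | $\ge0.883$ |
| 0.3 | $\ge0.65$ | $\ge0.809$ |
| 0.4 | $\ge1.417$ | $\ge0.720$ |
| 0.5 | $\ge2.193$ | $\ge0.614$ |
| 0.7 | in $[4.37,\,5.34]$ | in $[0.357,\,0.388]$ |
| 0.8 | $\le8.81$ | $\le0.246$ |

The quantity $d/(X^2+d^2)$ is at most $0.345$ always, at most $0.22$ for $X\ge2.193$, and at most $0.109$ for $X\ge4.37$. Hence

$$2\pi a\le0.345-0.125\cdot0.614-0.111\cdot0.357<0.229,$$

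so $a<1/27$. Since $\gamma\geq1/2$, it follows that

$$\Big(\frac{N_x}{N_y}\Big)^2\le\frac{\alpha^2}{\gamma^2}\cdot\frac{2\gamma a}{1-2\gamma a}\le\frac a{1-a}<\frac1{25}.\tag{14}$$

On the other hand, $2\pi(N_x-N_y/5)/C=\mathbb Ef(X)$, where

$$f=f_d-f_D,\qquad f_d(X)=\frac{X-d/5}{X^2+d^2}.$$

Where $f_d$ is positive, it decreases in $d$ and is unimodal in $X$. Hence $f\ge0$ for $X\ge0.65$.

For $X\le0.65$ we have $f_D\le0$, so $f\ge f_d\ge-0.211$. For $-0.11\le X\le0.65$ this improves to $f\ge-0.082$.

On $[1.417,\,8.81]$ we have $f\ge f_\pi-\max(f_{9.18},0)$, and $f_{9.18}$ is increasing. The relevant values are:

| $X$ | 1.417 | 2.193 | 3.5 | 5.34 | 8.81 |
|---|---|---|---|---|---|
| $f_\pi\ge$ | 0.0663 | 0.1065 | 0.1298 | 0.1227 | 0.0935 |
| $f_{9.18}\le$ | 0 | 0.0041 | 0.0173 | 0.0311 | 0.0431 |

Thus $f\ge0.05$ on $[1.417,\,8.81]$, $f\ge0.062$ on $[1.417,\,5.34]$, and $f\ge0.089$ on $[2.193,\,5.34]$. By the first table, these intervals have probabilities at least $0.474$, $0.332$ and $0.226$. The events $X<0.65$ and $X<-0.11$ have probabilities at most $0.191$ and $0.117$. Therefore

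$$\mathbb Ef\ge0.05\cdot0.474+0.012\cdot0.332+0.027\cdot0.226-0.082\cdot0.191-0.129\cdot0.117>0.003 .$$

So $N_x>N_y/5$, which contradicts (14). ∎
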